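# How Complexities Add Up in Recursive Kronecker Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The recursive Kronecker sketch embeds a tensor $u^1\otimes\cdots\otimes u^d$ by absorbing one factor at a time. We ask how the complexities of the $d$ factors add up in its embedding dimension. For Gaussian layers, and factors in any compact set $T$ of unit vectors containing two well-separated directions, we determine this dimension up to absolute constants, uniformly in the degree and the distortion. The answer is not a function of the Gaussian width of $T$: it is governed by the Wills functional. Along the way we obtain a Gordon-type inequality that tensorizes without loss, and a two-sided Chevet formula with constants independent of the degree.

## 1 Introduction

A guarantee for a tensor embedding is most useful when it can be evaluated one factor at a time. This paper identifies what has to be known about each factor.

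### 1.1 From Gordon's inequality to the recursive sketch

For a bounded set $T$ and a standard Gaussian vector $g$, let $w(T)=\mathbb E\sup_{u\in T}\langle g,u\rangle$. Gordon [7] showed that a Gaussian matrix with $O((1+w(T)^2)/\epsilon^2)$ rows preserves norms on $T\subset\mathbb S^{n-1}$ to accuracy $\epsilon$. For nonempty compact sets $T^1,\dots,T^d\subset\mathbb S^{n-1}$, the corresponding quantity is

$$\Delta(S)=\sup_{u^j\in T^j}\big|\|S(u^1\otimes\cdots\otimes u^d)\|^2-1\big|.\tag{1}$$

Jiang [8] studied (1) for the recursive sketch of Ahle and Knudsen [2]. With subsampled Hadamard layers, her bound is $\tilde O(\epsilon^{-2}d^3(\sum_j\gamma_1(T^j))^2)$ rows, where $\gamma_1$ is Talagrand's functional. She left lower bounds for general sets open.

Such a bound assigns one number to each set and adds the numbers. We ask for the true rule: *which feature of the individual sets determines the embedding dimension, and how do the $d$ contributions combine?*

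### 1.2 Contributions

Write $W=w(T^1\otimes\cdots\otimes T^d)$ for the width of the set of product tensors, and $w=\max_jw(T^j)$. Call a set *spread* if it contains $u,v$ with $|\langle u,v\rangle|\le1/2$.

1. If all factors range over the same spread set, the sketch of Definition 1 needs, and succeeds with,
$$m\asymp W^2\Big(\frac d{\epsilon^2}+\frac{w^2}{\epsilon}\Big)\tag{2}$$
rows. For the sketch of Definition 2 the answer is $dW^2/\epsilon^2$. The upper bounds also hold for unequal sets.

2. For arbitrary spread sets, $W$ decouples:
$$W\asymp\inf_{\lambda>0}\Big\{\lambda+\frac1\lambda\sum_{j=1}^d\psi_{T^j}(\lambda)\Big\},\qquad \psi_T(\lambda)=\log\mathbb E\sup_{u\in T}e^{\lambda\langle g,u\rangle-\lambda^2/2}.\tag{3}$$
Up to normalization, $\psi_T(\lambda)$ is the logarithm of the Wills functional of $\lambda T$. These functions are what adds across factors.

3. Sets of comparable width can require dimensions growing as $d^2$, as $d^2\log d$, or as $d^3$ (Section 6).

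We number the factors in the order in which they are absorbed. Fix a unit vector $y_0\in\mathbb R^m$, and let $\odot$ denote the entrywise product.

**Definition 1** (Recursive Gaussian sketch). *Let $B_j\in\mathbb R^{m\times n}$ have $N(0,1)$ entries and $H_j\in\mathbb R^{m\times m}$ have $N(0,1/m)$ entries, all independent. Set*
$$y_j=(B_ju^j)\odot(H_jy_{j-1}),\qquad S(u^1\otimes\cdots\otimes u^d)=y_d.$$

**Definition 2** (Dense layers). *For independent standard Gaussian $G_j\in\mathbb R^{m^2\times n}$, set instead $y_j=m^{-1/2}\operatorname{mat}(G_ju^j)y_{j-1}$, where $\operatorname{mat}$ reshapes a vector into an $m\times m$ matrix.*

In Definition 1 each layer is a degree-2 row-wise tensored sketch. Definition 2 is the Gaussian tensor train sketch.

## 2 Related Work

Recursive sketches were introduced in [1, 2], with guarantees for single vectors and subspaces. For dense layers, Ma and Solomonik [10] and Cazeaux, Dupuy and Figueroa Justiniano [5] give such guarantees with linear dependence on $d$. Combined with a net, these yield the dense upper bound for finite sets and spheres, though not for general sets.

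Al-Ghattas, Chen and Sanz-Alonso [3] and Chen and Sanz-Alonso [6] bound multi-product empirical processes sharply, with constants depending on the degree. Their results cover one layer of Definition 1, whereas our concern is the accumulation over many layers. Zhang and Kileel [15] embed algebraic sets with few tensor-structured measurements by passing to a nonlinear median sketch. We know of no earlier matching bounds for (1) on general sets that are uniform in $d$.

The Gaussian form of the Wills functional is due to Vitale [14]. Mourtada [11] proved a comparison theorem for it and described it through covering numbers and local widths. We borrow that two-scale viewpoint. Lemma 1 is proved by the interpolation behind Kahane's inequality [9]. The splitting of vectors into flat and sparse parts in Appendix B is a standard device, used for deep random networks in [4]. For spheres, the bound $W\lesssim\sqrt{nd\log d}$ is known [13].

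## 3 What a Single-scale Approach Gives

For one tensor, Theorems 1 and 2 of [2] give failure probability $e^{-q}$ with $m\gtrsim dq/\epsilon^2+\sqrt d\,q^2/\epsilon$. If each factor takes $e^t$ values, a union bound therefore asks for
$$m\gtrsim d^2t/\epsilon^2+d^{5/2}t^2/\epsilon .$$
By (2), the second term can be lowered to $dt^2/\epsilon$.

The loss arises because the union bound allows an entry of $B_ju^j$ to be as large as $\sqrt{dt}$, although that entry sees only one factor. For infinite sets a net can lose more. We will instead remove the suprema one factor at a time, by a comparison with no loss in the constant.

## 4 A Decoupled Complexity Measure

### 4.1 Preliminaries

The symbols $c,C,\lesssim,\asymp$ refer to absolute constants, and unmarked vector norms are Euclidean. We freely use Gaussian concentration and isoperimetry, and the inequalities of Sudakov, Sudakov–Fernique, Chevet, Burkholder, Kahane–Khintchine and Paley–Zygmund. We also use three further results.

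- **McMullen–Vitale** [14]. For every bounded set $Q$,
$$\mathbb E\sup_{x\in Q}e^{\langle g,x\rangle-\|x\|^2/2}\le e^{w(Q)}.\tag{4}$$
In particular, $0\le\psi_T(\lambda)\le\lambda w(T)$.

- **Talagrand** [12]. If $X$ is a centered process, $X'$ is a centered Gaussian process, and the subgaussian norm of $X_s-X_t$ is at most $\|X'_s-X'_t\|_{L_2}$ for all $s,t$, then $\mathbb E\sup X\lesssim\mathbb E\sup X'$.

- **Mourtada** [11], needed only for the examples. With $N(T,r)$ the covering number,
$$\psi_T(\lambda)\asymp\inf_{r\ge0}\Big\{\lambda\sup_{u\in T}w(T\cap B(u,r))+\log N(T,r)\Big\}.\tag{5}$$

### 4.2 A comparison inequality that tensorizes

**Lemma 1** (Tensorized Gordon inequality). *Let $G_j\in\mathbb R^{M\times n}$ and $g_j\in\mathbb R^M$ be independent and standard Gaussian. If $F:(\mathbb R^M)^d\to\mathbb R$ is $\lambda_j$-Lipschitz in its $j$-th argument, then*
$$\mathbb E\sup_{u^j\in T^j}e^{F(G_1u^1,\dots,G_du^d)}\le e^{\sum_j\psi_{T^j}(\lambda_j)}\;\mathbb Ee^{F(g_1,\dots,g_d)}.$$

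No convexity is assumed. Equality holds for linear $F$ with these Lipschitz constants.

### 4.3 Width of a tensor product

**Theorem 1** (Chevet formula for all degrees). *The infimum in (3) lies between $W$ and $C(W+\sqrt d)$. Moreover, for all $\lambda>0$,*
$$\sum_j\psi_{T^j}(\lambda)\le C(W^2+d)+2\lambda W.\tag{6}$$
*If every $T^j$ is spread, then $W\gtrsim\sqrt d$, so (3) holds.*

Letting $\lambda\to0$ and using (4) recovers the usual Chevet bound $W\le\sum_jw(T^j)$.

## 5 Recursive Embedding of General Sets

Fix $\epsilon\in(0,1)$ and $\eta\ge1$, and set
$$R=C_1\sqrt{W^2+d+\eta},\qquad L=\log(emd),\qquad\kappa=w+2\sqrt{L+\eta}.\tag{7}$$
By (6) we can choose $C_1\ge2$ so that $\sum_j\psi_{T^j}(R)\le R^2$. The condition on the dimension will be
$$m\ge C(W^2+d+\eta)\Big(\frac d{\epsilon^2}+\frac{w^2+\eta}\epsilon\Big).\tag{8}$$

### 5.1 Building block: stability of one trajectory

For $a=(a_1,\dots,a_d)\in(\mathbb R^m)^d$, define $y_j(a)=a_j\odot H_jy_{j-1}(a)$, starting from $y_0$. Lemma 1 reduces (1) to the following statement about perturbations of a single random $a$.

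**Lemma 2** (Stability). *Assume (8), and let $g\in(\mathbb R^m)^d$ be standard Gaussian and independent of the $H_j$. With probability at least $1-4e^{-4R^2}$, every $a$ with*
$$\|a\|_\infty\le\kappa,\qquad\sum_j\|a_j-g_j\|\le3R$$
*satisfies $|\|y_d(a)\|^2-1|\le\epsilon$.*

### 5.2 The embedding dimension

**Theorem 2** (Gordon-type inequality). *For arbitrary $T^1,\dots,T^d$, condition (8) implies $\mathbb P(\Delta(S)>\epsilon)\le e^{-\eta}$ for the sketch of Definition 1. For dense layers, $m\ge Cd(W^2+d+\eta)/\epsilon^2$ suffices.*

**Theorem 3** (Tightness). *There are absolute constants $c_0,\epsilon_0>0$ with the following property. Let $d\ge2$, let every $T^j$ be spread, and put $k=\lfloor d/2\rfloor$ and $W_k=w(T^1\otimes\cdots\otimes T^k)$. If $0<\epsilon\le\epsilon_0$ and $\mathbb P(\Delta(S)>\epsilon)\le c_0$ for the sketch of Definition 1, then*
$$m\gtrsim W_k^2\Big(\frac d{\epsilon^2}+\frac{w(T^{k+1})^2}\epsilon\Big).$$
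*For dense layers, the same hypotheses give $m\gtrsim dW_k^2/\epsilon^2$.*

The factors split into at most three groups of size at most $k$. By Chevet's bound, the product over one group has width at least $W/3$. For equal spread sets this gives $W_k\asymp W\gtrsim\sqrt d$, so the two theorems prove (2) at constant failure probability. For unequal spread sets, it shows that $dW^2/\epsilon^2$ is necessary for some ordering of the factors.

*Remark.* Since $W\le dw$ and $w(T)^2\lesssim\gamma_1(T)$, the right side of (2) is always $O(d^3\gamma_1(T)/\epsilon^2+d^2\gamma_1(T)^2/\epsilon)$. The bound of [8], for the faster Hadamard layers, is $\tilde O(d^5\gamma_1(T)^2/\epsilon^2)$.

## 6 Applications

In this section all factors range over the same set $T$, and $d\ge2$.

**Example 1** (Finite sets). Let $T$ have about $e^t$ points, with pairwise inner products at most $1/2$ in absolute value. Sudakov's inequality and the union bound give $W^2\asymp dt$.

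**Example 2** (Sparse factors). Let $T$ consist of the $s$-sparse unit vectors, $2\le s\le n$, so that $w^2\asymp s\log(en/s)$. For small $r$, the local width in (5) is of order $rw$, and $\log N(T,r)\asymp w^2+s\log(1/r)$. Hence $\psi_T(\lambda)\asymp\lambda w$ for $\lambda\le w$, and $\psi_T(\lambda)\asymp w^2+s\log(\lambda/w)$ beyond that. By (3),
$$W^2\asymp ds\log(end/s).$$
Taking $s=n$ gives the sphere.

**Example 3** (Factors near a known direction). For an integer $t\ge1$, let $T$ be a cap of radius $d^{-1/2}$ in $\mathbb S^{td}$, together with one point orthogonal to its center. Then $w^2\asymp t$, and (5) gives $\psi_T(\lambda)\gtrsim\min(\lambda\sqrt t,td)$. Thus $W^2\asymp d^2t$.

The following three sets all have $w^2\asymp t$.

| $T$ | Optimal $m$ for Definition 1 |
|---|---|
| $e^t$ separated points | $d^2t/\epsilon^2+dt^2/\epsilon$ |
| The sphere $\mathbb S^{t}$ | $(d^2t/\epsilon^2+dt^2/\epsilon)\log d$ |
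| The cap of Example 3 | $d^3t/\epsilon^2+d^2t^2/\epsilon$ |

Formula (2) also says when structured layers cost no extra rows. They use $m(m+n)$ parameters each, against $m^2n$ for dense layers, and need the same order of $m$ exactly when $w^2\lesssim d/\epsilon$.

## 7 Discussion

The Wills functional of the factor set determines the embedding dimension of the recursive Gaussian sketch. Two questions remain. For unequal sets, our bounds do not determine the dependence on the order of absorption. Also, Lemma 1 is specific to Gaussian matrices, and we have not proved (2) for subsampled Hadamard layers.

## A Proofs for Section 4

*Proof of Lemma 1.* A supremum of $\lambda$-Lipschitz functions is $\lambda$-Lipschitz. We can therefore replace the matrices one at a time, conditionally on the others, and it suffices to treat $d=1$. By approximation, assume that $T$ is finite and that $F$ is smooth with bounded first and second derivatives.

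Let $h\in\mathbb R^n$ be an independent standard Gaussian vector. For $t\in[0,1]$ set
$$X_u=\sqrt{1-t}\,Gu+\sqrt t\,g,\qquad A_u=F(X_u)+\lambda\sqrt t\langle h,u\rangle-\lambda^2t/2.$$
For $\beta\ge1$ let $\Phi(a)=(\sum_ue^{\beta a_u})^{1/\beta}$. Its partial derivatives satisfy $\Phi_{uv}\le0$ for $u\ne v$, and $\sum_v\Phi_{uv}=\Phi_u$.

The derivative of $\operatorname{Cov}(X_u,X_v)$ in $t$ is $(1-\langle u,v\rangle)I$. It vanishes for $u=v$, so the Hessian of $F$ drops out of Gaussian integration by parts. Writing $D_{uv}=\langle\nabla F(X_u),\nabla F(X_v)\rangle\le\lambda^2$, we get
$$\begin{aligned}2\frac{d}{dt}\mathbb E\Phi(A)&=\sum_{u\ne v}(1-\langle u,v\rangle)\mathbb E[\Phi_{uv}D_{uv}]+\lambda^2\sum_{u,v}\langle u,v\rangle\mathbb E\Phi_{uv}-\lambda^2\sum_u\mathbb E\Phi_u\\&=\sum_{u\ne v}(1-\langle u,v\rangle)\,\mathbb E[\Phi_{uv}(D_{uv}-\lambda^2)]\ge0.\end{aligned}$$
Compare $t=0$ with $t=1$, and let $\beta\to\infty$. ∎

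*Proof of Theorem 1.* For a set $T'$ of unit vectors, Lemma 1 with $F(x)=\lambda\sup_{y\in T'}\langle x,y\rangle$ gives $\psi_{T'\otimes T}\le\psi_{T'}+\psi_T$. By induction and Jensen's inequality,
$$\lambda W-\lambda^2/2\le\sum_j\psi_{T^j}(\lambda).$$
So the infimum in (3) is at least $W$.

Let $\mathbf T=T^1\times\cdots\times T^d\subset\mathbb R^{nd}$ and $\sigma(u)=u^1\otimes\cdots\otimes u^d$. Let $\mathcal N\subset\mathbf T$ be a largest set whose distinct points satisfy $|\langle\sigma(u),\sigma(v)\rangle|\le e^{-1/8}$. Let $\omega$ be the supremum of $w(Q)$ over subsets $Q\subset\mathbf T$ of diameter at most 1.

By maximality, each $u\in\mathbf T$ has some $v\in\mathcal N$ with
$$\sum_j\min_\pm\|u^j\pm v^j\|^2\le-2\log\prod_j|\langle u^j,v^j\rangle|<1/4.$$
Thus $\mathbf T$ is a union of $2^d|\mathcal N|$ sets of diameter at most 1. By independence, and (4) applied to each piece,
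$$\sum_j\psi_{T^j}(\lambda)=\log\mathbb E\sup_{u\in\mathbf T}e^{\lambda\langle g,u\rangle-\lambda^2\|u\|^2/2}\le\log(2^d|\mathcal N|)+\lambda\omega.$$

Sudakov's inequality gives $\log|\mathcal N|\lesssim W^2$. If $u,v\in\mathbf T$ and $\|u-v\|\le1$, then
$$\|\sigma(u)-\sigma(v)\|^2=2-2\prod_j\big(1-\tfrac12\|u^j-v^j\|^2\big)\ge2-2e^{-\|u-v\|^2/2}\ge\tfrac34\|u-v\|^2.$$
Hence $\omega\le2W$ by Sudakov–Fernique. This proves (6), and optimizing over $\lambda$ bounds the infimum in (3).

For spread sets, choosing a separated pair in each factor shows $|\mathcal N|\ge2^d$. Therefore
$$W\asymp\sqrt{\log|\mathcal N|}+\omega,\qquad\log|\mathcal N|\gtrsim d.\tag{9}$$
∎

## B Proofs for Section 5

Put $K^2=d+\kappa^2$ and $p=C_2(R^2+L)$, where $C_2$ is a large constant fixed below. By then taking the constant in (8) large, we may assume
$$R\sqrt{d/m}+K^2p/m\le c\epsilon\tag{10}$$
with $c$ as small as needed. Only the terms $L^2/m$ and $LR^2/m$ require checking. The first is $O(m^{-1/2})$, since $d\le m$. For the second, $W\le dw$ gives
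$$L\lesssim\log(em/R^2)+\log R^2\lesssim\sqrt m/R+d+w^2+\eta.$$

### B.1 A linear system

Fix $b\in(\mathbb R^m)^d$ satisfying
$$\|b\|_\infty\le\kappa,\qquad\|b\|_4^4\lesssim dm,\qquad\sum_j\big|\|b_j\|^2/m-1\big|\lesssim R\sqrt{d/m}.\tag{11}$$
For an input $z=(z_0,\dots,z_d)$ with blocks in $\mathbb R^m$, define the linear maps
$$Y_0(z)=z_0,\qquad V_j(z)=H_jY_{j-1}(z),\qquad Y_j(z)=b_j\odot V_j(z)+z_j,$$
and let $V=(V_1,\dots,V_d)$. Write $\iota_jx$ for the input whose only nonzero block is $z_j=x$. We identify $\mathbb R^{md}$ with the inputs having $z_0=0$.

Let $\mathcal F=\{\alpha\in\mathbb R^m:\|\alpha\|_\infty\le\kappa,\ \|\alpha\|_4^4\le m\}$. Let $\|\cdot\|_*$ be the norm on $\mathbb R^{md}$ with unit ball $m^{-1/2}(\mathcal F^d+\sqrt p\,B_2^{md})$.

**Lemma 3** (One input). *Let $\|z\|=1$ and $R^2\le q\le cm/K^2$. With probability at least $1-2e^{-q}$,*
$$\max_j\Big|\|Y_j(z)\|^2-\sum_{i\le j}\|z_i\|^2\Big|\lesssim K\sqrt{q/m}.$$
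*If $z$ has a single nonzero block, the right side improves to $\delta(q):=\sqrt{dq/m}+\kappa^2q/m$. For any unit $z$, if also $q\ge p$, then $\|V(z)\|_*\lesssim\sqrt{q/p}$ with probability at least $1-3e^{-q}$.*

*Proof.* We can write $V_j=\|Y_{j-1}\|g_j/\sqrt m$, with $g_j$ standard Gaussian and independent of the past. Then
$$\|Y_j\|^2-\|Y_{j-1}\|^2-\|z_j\|^2=\|Y_{j-1}\|^2(\|b_j\|^2/m-1)+D_j,$$
where
$$D_j=\frac{\|Y_{j-1}\|^2}m\sum_ib_{ji}^2(g_{ji}^2-1)+\frac{2\|Y_{j-1}\|}{\sqrt m}\langle b_j\odot z_j,g_j\rangle.$$
Stop at the first $j$ with $\|Y_j\|^2>2$. Up to and including that step, for $|t|\le cm/\kappa^2$,
$$\log\mathbb E[e^{tD_j}\mid\text{past}]\lesssim t^2\big(\|b_j\|_4^4/m^2+\kappa^2\|z_j\|^2/m\big).$$
These bounds sum to $O(t^2K^2/m)$, and the total drift is $O(R\sqrt{d/m})$. Bernstein's maximal inequality gives the first bound for the stopped process. That bound is below 1, so stopping does not occur on this event.

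For a single block, $\|Y_{j-1}\|\|z_j\|=0$ for every $j$. The variance term is then $O(d/m)$, which gives $\delta(q)$.

Finally, $(g_1,\dots,g_d)\in C\mathcal F^d$ with probability at least $1/2$. This follows from concentration and a union bound, using $\kappa^2\ge L$ and $d\le m$. By isoperimetry, this vector lies within $\sqrt{2q}$ of $C\mathcal F^d$ with probability at least $1-e^{-q}$. Multiplying its blocks by $\|Y_{j-1}\|/\sqrt m\le\sqrt{2/m}$ gives the last claim. ∎

**Lemma 4** (From one vector to a set). *Let $H$ be distributed as $H_1$, and let $N$ be an independent random seminorm on $\mathbb R^m$. Suppose $q\ge1$ and $\mathbb P(N(Hy_0)>1)\le e^{-4q}$. For any bounded set $Z$, with probability at least $1-2e^{-q}$,*
$$\sup_{x\in Z}N(Hx)\lesssim\sup_{x\in Z}\|x\|+w(Z)/\sqrt q.$$

*Proof.* By Markov's inequality, with probability at least $1-e^{-q}$ the seminorm satisfies $\mathbb P_g(N(g)>\sqrt m)\le e^{-3q}$. Fix such an $N$, with Lipschitz constant $\Lambda$. For some unit $\theta$ we have $N(g)\ge\Lambda|\langle g,\theta\rangle|$, so $\Lambda\lesssim\sqrt{m/q}$. The median of $N(g)$ is at most $\sqrt m$, so $\mathbb EN(g)\lesssim\sqrt m$.

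Let $r=\sup_Z\|x\|$. Chevet's inequality and concentration bound the supremum by
$$m^{-1/2}\big(r\,\mathbb EN(g)+\Lambda w(Z)+\Lambda r\sqrt{2q}\big)$$
with probability at least $1-e^{-q}$. ∎

### B.2 Proof of Lemma 2

**Step 1: clipping.** Let $b$ be $g$ with its entries clipped to $[-\kappa,\kappa]$. Clipping does not increase the distance from any block of $g$ to the corresponding block of an admissible $a$.

By a union bound and Markov's inequality, the vectors $a^0$ with
$$\|a^0\|_\infty\le\kappa,\qquad\|a^0\|_4^4\le30dm,\qquad\sum_j\big|\|a^0_j\|^2-m\big|\le15d\sqrt m$$
form a set of Gaussian measure at least $1/2$. So with probability at least $1-e^{-4R^2}$, one of them satisfies $\|b-a^0\|\le\|g-a^0\|\le3R$. Then $\|b-a^0\|_4^4\le36\kappa^2R^2\le m$, and
$$\sum_j\big|\|b_j\|^2-\|a_j^0\|^2\big|\le\|b-a^0\|(\|b\|+\|a^0\|)\lesssim R\sqrt{dm}.$$
Thus (11) holds. Condition on such a $b$.

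**Step 2: good events.** Put $s=\lceil R^2/\kappa^2\rceil$ and
$$Z=\{f\odot\alpha:\|f\|\le1,\ \alpha\in\mathcal F\},\qquad U=\{z\in\mathbb R^{md}:\|z\|\le1,\ \|z\|_1\le\sqrt s\}.$$
The support function of $Z$ satisfies
$$h_Z(y)=\sup_{\alpha\in\mathcal F}\|y\odot\alpha\|\le\min(m^{1/4}\|y\|_4,\kappa\|y\|).$$
So $Z$ has radius at most $\kappa$ and width $O(\sqrt m)$.

Write $\bar y_j=Y_j(\iota_0y_0)$ and $P_jx=Y_d(\iota_jx)$. We claim that, outside an event of probability $2e^{-4R^2}+Cde^{-p}\le3e^{-4R^2}$, the following hold for all $1\le j\le d$, $z\in U$ and $x\in Z$:

- (a) $|\|\bar y_j\|^2-1|\lesssim\delta(R^2)$ and $\|V(\iota_0y_0)\|_*\lesssim1$.
- (b) $\|V(z)\|_*\lesssim1$, $\|Y_d(z)\|\lesssim1$, and $|\langle\bar y_d,Y_d(z)\rangle|\lesssim K\sqrt{p/m}$.
- (c) $\|V(\iota_jx)\|_*\lesssim\sqrt{m/p}$ and $\|P_jx\|\lesssim K$.
- (d) $|\langle\bar y_d,P_jx\rangle|\lesssim\sqrt d+\kappa^2\sqrt{p/m}$.

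The implied constants do not depend on $C_2$.

Claim (a) is Lemma 3 with $q=4R^2$ and with $q=p$.

For (b), sort the coordinates of $z$ by magnitude and group them into blocks of size $s$. This places $U$ inside twice the convex hull of the $s$-sparse unit vectors. Taking a $1/2$-net on each support gives $U\subset4\operatorname{conv}\mathcal U$, where $\mathcal U$ consists of at most $(5md)^s\le e^p$ unit vectors. Apply Lemma 3 with $q=2p$ to $z$ and to $(\iota_0y_0\pm z)/\sqrt2$, for each $z\in\mathcal U$. Polarization and convexity give (b).

For (c), the case $j=d$ is immediate. If $j<d$, both quantities are seminorms of $H_{j+1}x$ determined by the later matrices. Apply Lemma 4 with $q=p$ and with $q=c'm/K^2\ge p$, respectively, for a small constant $c'$. Its hypothesis follows, after rescaling by a constant, from Lemma 3 at level $6q$.

For (d), condition on $H_1,\dots,H_j$. For $j<d$ the law of $P_j$ is invariant under right rotations, so
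$$P_j^\top\bar y_d=P_j^\top P_j\bar y_j=\frac{\|\bar y_d\|^2}{\|\bar y_j\|^2}\,\bar y_j+\rho\|\bar y_j\|\theta,$$
where $\theta$ is uniform on the unit sphere of $\bar y_j^\perp$ and independent of $\rho\ge0$. For $j=d$ the same formula holds with $\rho=0$.

Fix a unit vector $x'\perp\bar y_j$. The single-block case of Lemma 3 and polarization give $\rho|\langle\theta,x'\rangle|\lesssim\delta(Cp)$, except with probability $4e^{-Cp}$. On the other hand, $|\langle\theta,x'\rangle|\ge\sqrt{p/m}$ with probability at least $e^{-C'p}$. Take $C=C'+1$. By independence, except with probability $4e^{-p}$,
$$\rho\lesssim\delta(p)\sqrt{m/p}=\sqrt d+\kappa^2\sqrt{p/m}.$$
Writing $\theta$ as a normalized Gaussian vector and using concentration gives $h_Z(\theta)\lesssim1$, except with probability $O(e^{-p})$.

It remains to bound $h_Z(\bar y_j)$. We have $\bar y_j=\|\bar y_{j-1}\|\,b_j\odot g'/\sqrt m$ for a standard Gaussian $g'$. The function $h_Z(b_j\odot g')$ is $\kappa^2$-Lipschitz and has mean $O(d^{1/4}\sqrt m)$ by (11). On (a), it follows that $h_Z(\bar y_j)\lesssim d^{1/4}+\kappa^2\sqrt{p/m}$, except with probability $e^{-p}$. This proves (d).

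**Step 3: a self-bounding inequality.** Take an admissible $a$ and let $f=a-b$, so that $\|f\|_\infty\le2\kappa$ and $\sum_j\|f_j\|\le3R$. Put $v_j=H_jy_{j-1}(a)$ and $z=f\odot v$. The recursion for $y_j(a)$ says exactly that
$$v=V(\iota_0y_0)+V(z),\qquad y_d(a)=\bar y_d+Y_d(z).$$
Let $t=\|v\|_*$, and write $v=t(\alpha+\beta)/\sqrt m$ with $\alpha\in\mathcal F^d$ and $\|\beta\|\le\sqrt p$. We have $\|f\odot\beta\|\le2\kappa\sqrt p$ and $\|f\odot\beta\|_1\le3R\sqrt p\le3\kappa\sqrt{sp}$. Hence
$$z=\frac t{\sqrt m}\Big(\sum_j\|f_j\|\,\iota_jx_j+3\kappa\sqrt p\,z'\Big),\qquad x_j\in Z,\ z'\in U.$$
By (a)–(c),
$$t\le C+Ct\big(R/\sqrt p+\kappa\sqrt{p/m}\big).$$
Choosing $C_2$ large and then using (10) makes the coefficient of $t$ on the right at most $1/2$. So $t\lesssim1$.

Now (b)–(d) give
$$\|Y_d(z)\|^2\lesssim K^2p/m,\qquad|\langle\bar y_d,Y_d(z)\rangle|\lesssim R\sqrt{d/m}+K^2p/m.$$
Expand $\|\bar y_d+Y_d(z)\|^2$ and apply (a) and (10). ∎

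### B.3 Proof of Theorem 2

By concentration, $\|B_ju\|_\infty\le\kappa$ for all $j$ and $u\in T^j$, except with probability $2md\,e^{-2(L+\eta)}\le e^{-2\eta}$. Given the $H_j$, let
$$\mathcal A=\{a:\|a\|_\infty\le\kappa,\ |\|y_d(a)\|^2-1|>\epsilon\},\qquad D(x)=\inf_{a\in\mathcal A}\sum_j\|x_j-a_j\|.$$
Whenever $\mathcal A$ is nonempty, apply Lemma 1 with $F=-RD$. Averaging over the $H_j$ and using Lemma 2,
$$\mathbb P\big(\exists u:(B_ju^j)_j\in\mathcal A\big)\le e^{R^2}\mathbb Ee^{-RD(g)}\le e^{R^2}\big(e^{-3R^2}+4e^{-4R^2}\big)\le e^{-R^2}.$$
The two failure probabilities sum to at most $e^{-\eta}$.

For dense layers, let $\mathcal A$ be the set of $d$-tuples of matrices that, used in place of the $\operatorname{mat}(G_ju^j)$, give distortion above $\epsilon$. The same argument applies once we prove stability of
$$y_j=(H_j+E_j/\sqrt m)y_{j-1},\qquad\sum_j\|E_j\|_F\le3R.$$
The first claim of Lemma 3 uses only (11), so it holds with $b$ the all-ones vector and $\kappa=1$. Apply it with $q=4R^2$. Also apply Lemma 4 to the unit ball with $q=c'm/d$. Except with probability $3e^{-4R^2}$, this gives $|\|\bar y_j\|^2-1|\lesssim R\sqrt{d/m}$ and $\|H_j\cdots H_{i+1}\|_{\rm op}\lesssim\sqrt d$ for all $i<j$. Since
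$$y_j-\bar y_j=m^{-1/2}\sum_{i\le j}H_j\cdots H_{i+1}E_iy_{i-1},$$
we obtain $\max_j\|y_j-\bar y_j\|\lesssim R\sqrt{d/m}\,\max_j\|y_j\|$. As $R\sqrt{d/m}\le c\epsilon$, stability follows. ∎

## C Tightness of the Embedding Dimension

We prove Theorem 3, first for Definition 1. No constant below depends on $c_0$ or $\epsilon_0$, which are chosen last. "Failure" means $\Delta(S)>\epsilon$.

We use the following small-ball bound. If a Gaussian vector $X$, with any mean, has covariance of trace $\tau^2$, then
$$\mathbb P(\|X\|\le t\tau)\le2t.\tag{12}$$
It follows from $\mathbb Ee^{-s\|X\|^2}\le(1+2s\tau^2)^{-1/2}$ with $s=1/(2t^2\tau^2)$.

### C.1 Fixed inputs

For a fixed input, the layers multiply the squared norm by independent copies of a *gain* $\chi=m^{-1}\sum_i\beta_i^2h_i^2$, where the $\beta_i,h_i$ are independent standard Gaussians. We have $\mathbb E\chi=1$ and $\|\chi-1\|_{L_1}\asymp\|\chi-1\|_{L_4}\asymp m^{-1/2}$. Thus
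$$1-\mathbb E\sqrt\chi=\tfrac12\mathbb E(\sqrt\chi-1)^2\ge\tfrac18(\mathbb E|\chi-1|)^2\gtrsim1/m.$$
So $\mathbb E\|y_d\|\le e^{-cd/m}$, and the hypothesis forces $d\lesssim m$. Since $\mathbb E\chi^4\le1+C/m$, it follows that $\mathbb E\|y_j\|^8\lesssim1$.

Let $P$ be the product of $r\le d$ layers with fixed factors, and let $x,x'$ be unit vectors. Then $\rho=\langle Px,Px'\rangle-\langle x,x'\rangle$ is a sum of $r$ martingale differences. Given the current images $y,y'$, the next difference has variance at least $\|y\|^2\|y'\|^2/m$ and fourth moment $O(\|y\|^4\|y'\|^4/m^2)$. Moreover $\mathbb E\|y\|^2\|y'\|^2\ge1$, because at each layer the two squared norms have nonnegative conditional covariance. Burkholder's inequality now gives
$$\sqrt{r/m}\le\|\rho\|_{L_2}\le\|\rho\|_{L_4}\lesssim\sqrt{r/m}.\tag{13}$$
Taking $x=x'$ and $r=d$, Paley–Zygmund yields
$$\epsilon\gtrsim\sqrt{d/m}.\tag{14}$$

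In particular $m/d$ is as large as we wish. Any product of at most $d$ gains therefore lies in $[1/2,2]$ with probability at least $0.99$.

Let $\mathcal Y_j$ be the set of all possible values of $y_j$, and let $\mathcal E_j$ be the event that all its points have norm in $[1/2,2]$. A point violating this causes failure with conditional probability at least $0.99$. Hence $\mathbb P(\mathcal E_j^c)\le2c_0$.

### C.2 The first half preserves width

We claim that, with probability at least $c$, the event $\mathcal E_k$ holds and
$$1+w(\mathcal Y_k)\gtrsim\min\big(W_k,\sqrt{m/d}\big).\tag{15}$$
Apply (9) to the first $k$ factors, and distinguish two cases.

**Case 1: $\log|\mathcal N|\ge\omega^2$.** Here $\log|\mathcal N|\gtrsim W_k^2$. Fix any nonzero tensor of order $k$, not necessarily of rank one, and apply the layers successively to its modes. Let $\chi_j$ be the ratio of squared norms at step $j$, set to 1 if the tensor has become zero.

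Conditionally on the past, $\chi_j$ is an average of $m$ independent nonnegative variables of mean 1 and second moment at most 9. The last bound follows from $\mathbb E(h^\top X\beta)^4\le9\|X\|_F^4$ and Minkowski's inequality. Thus $D=1-\chi_j$ satisfies, conditionally, $\mathbb ED^2\le9/m$ and $\mathbb Ee^{tD}\le e^{9t^2/(2m)}$ for $t\ge0$.

Let $J=-\log\max(\chi_j,1/2)$. Then $J\le D+D^2$, $|J|\le2|D|$, and $J$ has the sign of $D$. For $q\ge1$,
$$\mathbb Ee^{qJ}\le1+q\mathbb EJ+\tfrac{q^2}2\mathbb E[J^2e^{qJ_+}]\le1+\frac{Cq^2}me^{Cq^2/m}\le e^{C'q^2/m}.$$
Also $\mathbb P(\chi_j<1/2)\le e^{-m/72}$. Taking $q=cm/d$ gives
$$\mathbb P\Big(\prod_{j\le k}\chi_j\le1/2\Big)\le2e^{-c'm/d}.$$
Apply this to all differences among $\min(|\mathcal N|,\lfloor e^{c'm/(4d)}\rfloor)$ tensors from $\sigma(\mathcal N)$. With probability at least $1/2$, their images are separated by an absolute constant. Sudakov's inequality gives (15).

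**Case 2: $\log|\mathcal N|<\omega^2$.** Here $\omega\gtrsim W_k\gtrsim\sqrt k$. Choose $Q\subset T^1\times\cdots\times T^k$ of diameter at most 1 with $w(Q)\ge\omega/2$, and fix $v=(v^1,\dots,v^k)\in Q$.

Let $\Pi_j$ be the projection onto $(v^j)^\perp$. On the cap $\langle u,v^j\rangle\ge1/2$ it shrinks distances by a factor of at most 2. Put $\mu=\omega/8$, and for $x\perp v^j$ define
$$\phi_j(x)=\max_{u\in T^j}\big\{\langle x,u\rangle-\mu\|u-v^j\|^2\big\}.$$
These functions are nonnegative and 1-Lipschitz. For standard Gaussians $g_j$ on $(v^j)^\perp$, Sudakov–Fernique gives
$$\Sigma:=\sum_j\mathbb E\phi_j(g_j)\ge w(Q)/2-\mu\ge\omega/8.$$

Take an independent standard Gaussian $g\in\mathbb R^m$. Set $b_j=B_jv^j$, $l_k=g$ and $l_{j-1}=H_j^\top(b_j\odot l_j)$. Choose $u^1,\dots,u^k$ successively, with $u^j\in T^j$ maximizing
$$F_j=\langle l_j,y_j\rangle=\langle a_j,B_ju^j\rangle,\qquad a_j:=l_j\odot H_jy_{j-1}.$$
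The vector $a_j$ depends only on $g$, the pairs $(H_i,b_i)$, and the matrices $B_i\Pi_i$ with $i<j$. So $g_j=\Pi_jB_j^\top a_j/\|a_j\|$ is standard Gaussian on $(v^j)^\perp$, independent of $a_j$ and of the earlier $g_i$.

Let $F_0=\langle l_0,y_0\rangle$. Since $\langle a_j,b_j\rangle=F_{j-1}$,
$$F_j-F_{j-1}=\max_{u\in T^j}\Big\{\|a_j\|\langle g_j,u\rangle-\tfrac12F_{j-1}\|u-v^j\|^2\Big\}\ge0.$$
Let $I_j$ indicate the event $\|a_j\|\ge c_1:=1/40$. While $F_{j-1}\le2c_1\mu$, the increment is at least $c_1I_j\phi_j(g_j)$. Therefore
$$F_k\ge\min\Big(2c_1\mu,\ F_0+c_1\sum_jI_j\phi_j(g_j)\Big).\tag{16}$$

We check that $\mathbb EI_j\ge1/2$. The chosen $y_{j-1}$ is a function of $l_{j-1}$ and the first $j-1$ layers. Condition on these, and on $l_j$ and $b_j$. This reveals $H_j$ only through $H_j^\top(b_j\odot l_j)$. Hence $a_j$ is conditionally Gaussian, with covariance of trace at least
$$\|y_{j-1}\|^2\big(\|l_j\|^2-\|l_j\|_\infty^2\big)/m.$$
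The vector $l_j$ is distributed as a standard Gaussian vector times the square root of a product of gains. So the bracket is at least $m/4$ with probability at least $0.9$. On $\mathcal E_{j-1}$ the trace is then at least $1/16$, and (12) gives $\mathbb EI_j\ge1/2$.

The sum in (16) thus has mean at least $\Sigma/2$. Since $\operatorname{Var}\phi_j(g_j)\le1$, its second moment is at most $\Sigma^2+k\lesssim\Sigma^2$. Also $\mathbb EF_0^2=1$. By Paley–Zygmund and Chebyshev, $F_k\ge c\omega-C$ with probability at least $c$. On $\mathcal E_k$ we have $\mathbb E_g(F_k)_+\le w(\mathcal Y_k)+2$, so Markov's inequality gives (15).

### C.3 The second half amplifies width

Fix a realization of the first $k$ layers for which $\mathcal E_k$ and (15) hold and the conditional failure probability is at most $Cc_0$. One exists by averaging. Let $\mathcal Y$ be the set of points of $\mathcal Y_k$, normalized to unit length.

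Fix the remaining factors. Write the product of the last $d-k$ layers as $P'H$, where $H=H_{k+1}$, and let $A=P'^\top P'$. For orthonormal $x,x'$, the variable in (13) satisfies $\mathbb E[\rho^2\mid A]=\|A\|_F^2/m^2$. Thus $\mathbb E\|A\|_F^2\gtrsim dm$ and $\mathbb E\|A\|_F^4\lesssim(dm)^2$. With probability at least $c$,
$$\tau:=\|A\|_F/\sqrt m\gtrsim\sqrt d.$$

Let $H'$ be an independent copy of $H$. The matrices $G=(H+H')/\sqrt2$ and $G'=(H-H')/\sqrt2$ are independent, and
$$\|P'Hy\|^2-\|P'H'y\|^2=2\langle AGy,G'y\rangle.$$
Consequently $\Xi:=\sup_{y\in\mathcal Y}|\langle AGy,G'y\rangle|\le4\epsilon$, except with probability $2Cc_0$.

Given $A$, let $\mathcal Y'=\{y\in\mathcal Y:\|AGy\|\ge\tau/4\}$. By (12), each point of $\mathcal Y$ belongs to $\mathcal Y'$ with probability at least $1/2$. For $y,y'\in\mathcal Y'$,
$$\|AGy\otimes y-AGy'\otimes y'\|\ge\|AGy\|\sqrt{1-\langle y,y'\rangle^2}\gtrsim\tau\min_\pm\|y\pm y'\|.$$
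The process $|\langle g,y\rangle|$ has constant mean and subgaussian increments in the distance $\min_\pm\|y\pm y'\|$. Talagrand's comparison, applied conditionally on $G$, gives
$$\mathbb E_g\sup_{y\in\mathcal Y'}|\langle g,y\rangle|\le1+C\frac{\sqrt m}\tau\,\mathbb E_{G'}\Xi,$$
where an empty supremum is zero.

Now average over $G$. For each $g$, a maximizer over $\mathcal Y$ lies in $\mathcal Y'$ with probability at least $1/2$. So the left side averages to at least $w(\mathcal Y_k)/4$, and
$$\mathbb E[\Xi\mid A]\gtrsim\tau\,(w(\mathcal Y_k)-4)/\sqrt m.$$
Kahane–Khintchine, applied in $G'$ and then in $G$, gives $\mathbb E[\Xi^2\mid A]\lesssim\mathbb E[\Xi\mid A]^2$. Paley–Zygmund, combined with (14), now yields
$$\epsilon\gtrsim\sqrt{d/m}\,\big(1+w(\mathcal Y_k)\big).$$
For small $\epsilon_0$, the minimum in (15) must therefore be $W_k$. We conclude that $1+w(\mathcal Y_k)\gtrsim W_k$ and $m\gtrsim dW_k^2/\epsilon^2$.

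### C.4 One large row

Keep the same realization, and put $w'=w(T^{k+1})$. If $w'\le10$, the second term of Theorem 3 is dominated by the first. Otherwise fix $u_0\in T^{k+1}$, and let $h/\sqrt m$ and $\beta$ be the first rows of $H_{k+1}$ and $B_{k+1}$. With probability at least $c$, there are $y\in\mathcal Y_k$ and $u\in T^{k+1}$ such that
$$|\langle h,y\rangle|\gtrsim W_k,\qquad\langle\beta,u\rangle\ge w'/2,\qquad|\langle\beta,u_0\rangle|\le1.$$
Fix such rows with conditional failure probability $O(c_0)$.

Continue from $y$ with $u'\in\{u,u_0\}$, and then with fixed factors. The squared output norm has the law of
$$\big(\langle h,y\rangle^2\langle\beta,u'\rangle^2/m+\chi'\big)\zeta.$$
Here $\chi'$ comes from the other rows, $\zeta$ is a product of gains, and the law of $(\chi',\zeta)$ does not depend on $u'$. Realize both laws with the same $(\chi',\zeta)$. With positive probability both values are within $\epsilon$ of 1 and $\zeta\ge1/2$. Subtracting gives $W_k^2w'^2/m\lesssim\epsilon$. This proves Theorem 3 for Definition 1.

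### C.5 Dense layers

With a fixed factor, a dense layer is a matrix distributed as $H_j$, and its gain is $m^{-1}\sum_ih_i^2$. Sections C.1 and C.3 and Case 1 of C.2 apply with these gains.

In Case 2, replace $B_j$ by $G_j$, and set
$$H_j=m^{-1/2}\operatorname{mat}(G_jv^j),\qquad l_{j-1}=H_j^\top l_j,\qquad a_j=m^{-1/2}\,l_j\otimes y_{j-1}.$$
The recursion for $F_j$ is unchanged. On $\mathcal E_{j-1}$ we have $\|a_j\|\ge1/4$ whenever $\|l_j\|^2\ge m/4$, so again $\mathbb EI_j\ge1/2$. Hence $m\gtrsim dW_k^2/\epsilon^2$. ∎
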